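# ON CONVEX FUNCTIONS WHOSE SUBDIFFERENTIALS MEET

Claude

*Autonomous unpublished manuscript*

**Let $f$ and $g$ be lower semicontinuous proper convex functions on a Banach space, finite at some common point. If they share a subgradient wherever $f+g$ is subdifferentiable, then $f-g$ is constant on the set where both are finite. When the effective domains agree, there is an exact formula of the same kind for the Lipschitz constant of $f-g$. On the other hand, every infinite-dimensional Banach space carries two such functions which are subdifferentiable at the same points, share a subgradient at each of them, and do not differ by a constant. Thus one subgradient at each point of subdifferentiability always determines a function of this class, up to a constant, if and only if the space is finite-dimensional.**

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $\Gamma(E)$ is the class of lower semicontinuous convex functions $f:E\to(-\infty,+\infty]$ whose effective domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty. The set of subgradients of $f$ at $x$ is denoted by $\partial f(x)$, and the *slope* of $f$ is
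$$\sigma_f(x)=\inf\{\|x^*\|\mid x^*\in\partial f(x)\}.$$
We put
$$D(f)=\{x\mid\partial f(x)\ne\emptyset\},\qquad D_L(f)=\{x\mid\sigma_f(x)\le L\}\quad(0\le L<\infty).$$
For subsets $A,B$ of $E^*$, $\operatorname{dist}(A,B)$ is the infimum of $\|x^*-y^*\|$ over $x^*\in A$ and $y^*\in B$. An empty infimum is $+\infty$.

Rockafellar [10, Theorem B] proved that if $f,g\in\Gamma(E)$ and $\partial f(x)\subset\partial g(x)$ for all $x$, then $g=f+\text{const}$. This hypothesis involves all the subgradients of $f$. We ask whether one subgradient at each point is enough, that is, whether the inclusion can be replaced by
$$\partial f(x)\cap\partial g(x)\ne\emptyset.\tag{1.1}$$
The answer depends on where (1.1) is required. The set $D(f+g)$ suffices, but $D(f)\cup D(g)$ does not.

THEOREM A. *Let $f,g\in\Gamma(E)$ with $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$, and let $\operatorname{Lip}(f-g)\in[0,+\infty]$ be the Lipschitz constant of $f-g$ on this intersection. Then*
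$$\operatorname{Lip}(f-g)\le\sup\{\operatorname{dist}(\partial f(x),\partial g(x))\mid x\in D(f+g)\},\tag{1.2}$$
*with equality if $\operatorname{dom}f=\operatorname{dom}g$. In particular, if (1.1) holds for every $x\in D(f+g)$, then $f-g$ is constant on $\operatorname{dom}f\cap\operatorname{dom}g$.*

THEOREM B. *Let $E_0$ be a closed, separable, infinite-dimensional subspace of $E$, and let $I$ be a finite or countable set with at least two elements. There exist pairwise disjoint dense convex subsets $C_i$ of $E_0$, and functions $f_i\in\Gamma(E)$ with norm compact sublevel sets $(i\in I)$, with the following properties, where $D=\bigcup_iC_i$.*

(a) *$D(f_i)=D$ for every $i$, and $\bigcap_i\partial f_i(x)\ne\emptyset$ for every $x\in D$.*

(b) *If $i\ne m$, then $f_i\le f_m+1$ on $E$, with equality on $C_m$.*

By (b), the difference $f_i-f_m$ takes both values $1$ and $-1$. It also follows from (b) that $\partial f_i(x)\subset\partial f_m(x)$ for $x\in C_m$. When $I$ has two elements, the two subdifferentials are therefore nested at every point of $E$. So Rockafellar's theorem fails once the direction of the inclusion is allowed to depend on the point. If $E$ is separable, the functions can be taken densely defined.

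The last theorem identifies the obstruction. A *selection* of $\partial f$ is a mapping $s:D(f)\to E^*$ with $s(x)\in\partial f(x)$ for all $x\in D(f)$. Call it *tame* if
$$\langle x_j-x,s(x_j)\rangle\to0\quad\text{whenever }x_j\to x\text{ within one of the sets }D_L(f).\tag{1.3}$$
Selections of least norm always exist, and they are tame.

THEOREM C. *Let $f,g\in\Gamma(E)$ satisfy $D(f)=D(g)=D$, and let (1.1) hold for every $x\in D$. The following are equivalent:*

(a) *$g=f+\mathrm{const}$;*

(b) *$D(f+g)=D$;*

(c) *the restriction of $g$ to each set $D_L(f)$ is continuous;*

(d) *some tame selection of $\partial f$ is also a selection of $\partial g$.*

*These conditions hold for all such pairs $f,g$ if and only if $E$ is finite-dimensional.*

If (1.1) holds all along a line segment, an elementary argument shows that $f-g$ is constant on that segment. This principle is familiar in mechanism design; see Krishna and Maenner [7]. But the set where a convex function is subdifferentiable need not be convex. In [10] this difficulty is overcome by passing to the conjugate of $f+\frac12\|\cdot\|^2$, which is finite and continuous. That step preserves inclusions between graphs, but it does not preserve (1.1) at every point. The quantitative theorem of Thibault and Zagrodny [12] also assumes an inclusion, of $\partial f(x)$ in a fixed enlargement of $\partial g(x)$. Theorem A needs only one close pair of subgradients at each point of $D(f+g)$, with no control of their norms.

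Other earlier results use the subgradient of least norm. In Hilbert space this selection determines any maximal monotone operator (see Brézis [2, Chapter II]). Formulas based on it, under geometric assumptions on $E^*$, are given in [14]. For convex functions bounded below, even the slope determines the function up to a constant. This is due to Boulmezaoud, Cieutat and Daniilidis [1] for smooth functions on Hilbert space, to Pérez-Aros, Salas and Vilches [8] without smoothness, and to Thibault and Zagrodny [13] in Banach spaces. Theorem B shows that an arbitrary selection cannot take the place of the least one, even in Hilbert space.

The paper [10] was written to repair an argument in [9], where subgradients at approximating points might have been unbounded. By Theorem C, unboundedness of this kind is the only obstacle in the present problem. By Theorem B, it cannot be circumvented.

**2. Preliminary results.** We use three standard facts.

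First, for $f\in\Gamma(E)$ and $x\in E$,
$$x\in D_L(f)\iff f(x)\le f(z)+L\|z-x\|,\ \ \forall z\in E.\tag{2.1}$$
Indeed, by the Moreau–Rockafellar sum rule, the right side says that $\partial f(x)$ contains an element of norm at most $L$. Consequently the infimum defining $\sigma_f(x)$ is attained when it is finite, $D_L(f)$ is closed, $\sigma_f$ is lower semicontinuous, and $f$ is $L$-Lipschitz on $D_L(f)$. Also, adding a $K$-Lipschitz convex function to $f$ changes the slope by at most $K$.

Second, by Brøndsted and Rockafellar [4],
$$\text{for each }x\in\operatorname{dom}f\text{ there are }x_j\in D(f)\text{ with }x_j\to x,\ f(x_j)\to f(x).\tag{2.2}$$

Third, we use Ekeland's principle [6]. If $G\in\Gamma(E)$ is bounded below, $z_0\in\operatorname{dom}G$ and $\varepsilon>0$, then there is a point $z$ with $G(z)\le G(z_0)$ which minimizes $G+\varepsilon\|\cdot-z\|$.

The first proposition is a mean value inequality on the possibly nonconvex set $D(\varphi)$. Its proof is an ordering argument in the tradition of [3], [4] and [6]; transfinite descent has also been used for determination by slopes [5]. The bookkeeping at the end adapts a classical observation: a set of real numbers has only countably many points isolated on one side.

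PROPOSITION 1. *Let $\varphi,f,g\in\Gamma(E)$ and $0\le\gamma<\infty$. Suppose that for every $x\in D(\varphi)$ there exist $s_1(x)\in\partial f(x)$ and $s_2(x)\in\partial g(x)$ with $\|s_1(x)-s_2(x)\|\le\gamma$. Suppose also that the restriction of $h=f-g$ to each set $D_L(\varphi)$ is continuous. Then $h$ is $\gamma$-Lipschitz on $D(\varphi)$.*

*Proof.* We first construct a Lipschitz convex function whose convexity controls the variation of $h$. Let $A_n$ be the set of $w\in D(\varphi)$ for which
$$\|w\|,\quad|f(w)|,\quad|g(w)|,\quad\|s_1(w)\|,\quad\|s_2(w)\|$$
are all at most $n$. These sets cover $D(\varphi)$. Put
$$\ell_w(x)=f(w)+g(w)+\langle x-w,s_1(w)+s_2(w)\rangle,\qquad k_n=\sup_{w\in A_n}\ell_w,$$
with $k_n=0$ if $A_n$ is empty. Then $k_n$ is finite, convex and $2n$-Lipschitz on $E$, and $k_n=f+g$ on $A_n$.

For $w\in A_n$, the functions
$$r_1(x)=f(x)-f(w)-\langle x-w,s_1(w)\rangle,\qquad r_2(x)=g(x)-g(w)-\langle x-w,s_2(w)\rangle$$
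are nonnegative. Hence, for $x,z\in A_n$,
$$\begin{aligned}
k_n(x)+k_n(z)-2\ell_w\Big(\frac{x+z}2\Big)&=r_1(x)+r_2(x)+r_1(z)+r_2(z)\\
&\ge|r_1(x)-r_2(x)-r_1(z)+r_2(z)|\\
&=|h(x)-h(z)-\langle x-z,s_1(w)-s_2(w)\rangle|.
\end{aligned}$$
Taking the infimum over $w$, we obtain
$$k_n(x)+k_n(z)-2k_n\Big(\frac{x+z}2\Big)\ge|h(x)-h(z)|-\gamma\|x-z\|,\quad\forall x,z\in A_n.\tag{2.3}$$
With $c_n=2^{-n}/(2n)$, the function $k=\sum_{n\ge1}c_n(k_n-k_n(0))$ is convex and $1$-Lipschitz.

Now fix $a,b\in D(\varphi)$ and $\lambda>0$, and put
$$\Phi=\varphi+k+(\lambda+2+\sigma_\varphi(b))\|\cdot-b\|,\qquad\sigma=\sigma_\Phi,\qquad\Theta=\Phi+\sigma.$$
Then $D(\Phi)=D(\varphi)$, and $\Theta$ is lower semicontinuous. Moreover $\Phi(x)\ge\Phi(b)+(\lambda+1)\|x-b\|$ for every $x$.

The function $\Phi-c_nk_n$ is convex, and $2\Phi((x+z)/2)\ge2\Phi(x)-\sigma(x)\|x-z\|$ for $x\in D(\varphi)$ by (2.1). So (2.3) gives
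$$c_n\big(|h(x)-h(z)|-\gamma\|x-z\|\big)\le\sigma(x)\|x-z\|-\Phi(x)+\Phi(z),\quad\forall x,z\in A_n.\tag{2.4}$$
The right side is small when the step from $x$ to $z$ is nearly one of steepest descent for $\Phi$. We shall go from $a$ to $b$ by such steps.

For $x\in D(\varphi)$, let $S(x)$ be the set of $z\in D(\varphi)$ such that
$$M(x,z)\|x-z\|\le\Phi(x)-\Phi(z),\quad\text{where }M(x,z)=\max\{\lambda,\Theta(z)-\Phi(x)\}.\tag{2.5}$$
Clearly $x\in S(x)$. If $z\in S(x)$ and $z\ne x$, then $\Phi(z)<\Phi(x)$. In that case $\Theta(z)\le\Theta(x)$ as well, since the right side of (2.5) is at most $\sigma(x)\|x-z\|$. Consequently, if $z\in S(x)$ and $w\in S(z)$, then $M(x,w)$ exceeds neither $M(x,z)$ nor $M(z,w)$. The triangle inequality now gives $w\in S(x)$. Thus
$$S(z)\subset S(x)\setminus\{x\},\quad\forall z\in S(x)\setminus\{x\}.\tag{2.6}$$

On $S(x)$ we have $\sigma\le\Theta(x)-\Phi(b)$. So $S(x)$ lies in one of the closed sets $D_L(\varphi)$, on which $\Phi$ and $h$ are continuous. Since $\Theta$ is lower semicontinuous, $S(x)$ is closed.

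For $z\in S(x)$, the right side of (2.4) is at most $(\Theta(x)-\Theta(z))\|x-z\|$ by (2.5). Also $\Theta(z)\to\Theta(x)$ as $z\to x$ in $S(x)$, by lower semicontinuity and the bound $\Theta(z)\le\Theta(x)$. Therefore, if $x\in A_n$,
$$|h(x)-h(z)|\le(\gamma+o(1))\|x-z\|\quad\text{as }z\to x\text{ in }S(x)\cap A_n.\tag{2.7}$$

We claim next that *if $x\ne b$, then $x$ is not isolated in $S(x)$.* Let $r>0$ and
$$G(z)=\Phi(z)+\lambda\|z-x\|+\|z-x\|^2/(2r).$$
By convexity, $\Phi(z_0)\le\Phi(x)-(\lambda+1)\|z_0-x\|$ for $z_0$ on the segment from $x$ to $b$. If such a $z_0\ne x$ is close enough to $x$, the number $\eta=\Phi(x)-G(z_0)$ is positive. Apply Ekeland's principle with $\varepsilon=\eta/2$ to obtain a point $z$, and write $d=\|z-x\|$ and $\Delta=\Phi(x)-\Phi(z)$. Then
$$\lambda d+d^2/(2r)+\eta\le\Delta\le\sigma(x)d,\tag{2.8}$$
so that $0<d\le2r\sigma(x)$.

The minimizing property of $z$ gives, for every $w\in E$,
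$$\Phi(z)-\Phi(w)\le(\lambda+d/r+\eta/2)\|w-z\|+\|w-z\|^2/(2r).$$
By convexity the last term can be dropped. Hence $z\in D(\varphi)$ and $\sigma(z)\le\lambda+d/r+\eta/2$. Now compare $z$ with the point $z+t(x-z)$, at which $\Phi$ is at most $\Phi(z)+t\Delta$. Letting $t\downarrow0$ in the minimizing property, we find that $\Delta/d\ge\lambda+d/r-\eta/2$. It follows that
$$\Theta(z)-\Phi(x)=\sigma(z)-\Delta\le\Delta/d+\eta-\Delta\le\Delta/d.$$
Together with (2.8), this shows that $z\in S(x)$. Since $r$ is arbitrary, the claim is proved.

Enumerate as $P_1,P_2,\dots$ the sets $\{z\in A_n\mid\Phi(z)>q\}$, where $n\ge1$ and $q$ is rational. Fix $\varepsilon>0$, and define on $D(\varphi)$
$$\beta(x)=\sum_{j:\;S(x)\cap P_j\ne\emptyset}2^{-j},\qquad W(x)=\frac{\gamma+\varepsilon}{\lambda}\,\Phi(x)+\varepsilon\beta(x)-h(x).$$
By (2.6), $\beta(z)\le\beta(x)$ when $z\in S(x)$. Write $x\preceq z$ if $z\in S(x)$ and $W(z)\le W(x)$. This is a partial ordering.

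Every nonempty chain in $\{x\mid a\preceq x\}$ has an upper bound. Indeed, $\Phi$ decreases along the chain and is bounded below, so the chain is a Cauchy net by (2.5). Its limit $z$ belongs to the closed set $S(x)$ for every $x$ in the chain. Hence $\beta(z)\le\beta(x)$ for all these $x$. Since $\Phi$ and $h$ are continuous on $S(a)$ and $W$ decreases along the chain, we also have $W(z)\le W(x)$ for all these $x$.

By Zorn's lemma there is a maximal element $x$ with $a\preceq x$. Suppose that $x\ne b$, and choose $n$ with $x\in A_n$.

If $x$ is not isolated in $S(x)\cap A_n$, then by (2.7) and (2.5) this set contains a point $z\ne x$ with
$$h(x)-h(z)\le(\gamma+\varepsilon)\|x-z\|\le\frac{\gamma+\varepsilon}{\lambda}(\Phi(x)-\Phi(z)).$$
Then $x\preceq z$, contrary to maximality.

If $x$ is isolated in $S(x)\cap A_n$, then by (2.5) there is a rational $q<\Phi(x)$ such that $\Phi\le q$ at all other points of this set. Thus $S(x)\cap P_j=\{x\}$ for some $j$. By (2.6), $\beta(z)\le\beta(x)-2^{-j}$ for every $z\in S(x)\setminus\{x\}$. The claim and the continuity of $h$ on $S(x)$ provide such a $z$ with $|h(z)-h(x)|\le\varepsilon2^{-j}$. Again $x\preceq z$, a contradiction.

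Therefore $x=b$. The inequality $W(b)\le W(a)$ yields
$$h(a)-h(b)\le\frac{\gamma+\varepsilon}{\lambda}(\Phi(a)-\Phi(b))+\varepsilon.$$
Here $\Phi(a)-\Phi(b)-\lambda\|a-b\|$ depends on neither $\lambda$ nor $\varepsilon$. Letting $\varepsilon\downarrow0$ and then $\lambda\to\infty$, we get $h(a)-h(b)\le\gamma\|a-b\|$. This proves Proposition 1.

The functions of Theorem B will be closed convex hulls of functions on a countable set $V$, whose points are colored by the elements of $I$. Given $c:V\to I$ and $p:V\to\mathbb R$, we write
$$V_i=\{v\in V\mid c(v)=i\},\qquad p_i(v)=\begin{cases}p(v)-1&\text{if }v\in V_i,\\ p(v)&\text{otherwise.}\end{cases}$$

PROPOSITION 2. *Let $E_0$ and $I$ be as in Theorem B. There exist a countable linearly independent set $V\subset E_0$, a coloring $c:V\to I$ and a function $p:V\to(0,\infty)$ with the following properties.*

(i) *Each $V_i$ is dense in $E_0$.*

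(ii) *For each $i$ and each finite $Z\subset V_i$, there is an $x^*\in E^*$ with $x^*=p$ on $Z$, $x^*\le p$ on $V_i$, and $x^*\le p-1$ on $V\setminus V_i$.*

(iii) *If $m\in I$ and $\ell$ is a continuous affine function with $\ell\le p_m$ on $V$, then all points of $V$ where $\ell=p_m$ have the same color.*

(iv) *For each $\eta>0$ there is an $R>0$ such that $\|v\|\le\eta p(v)+R$ for all $v\in V$.*

(v) *Every sequence of distinct points of $V$ on which $p$ is bounded has a subsequence $(y_j)$ converging to a point $u\in V$, with $\lim p(y_j)\ge p(u)+1$.*

*Proof.* We choose recursively linearly independent points $v_n\in E_0$, their colors, the values $p(v_n)$, and functionals $v_n^*\in E^*$. The choice of $v_n$ and $p(v_n)$ will ensure that
$$\langle v_n,v_k^*\rangle<p(v_n)-1,\quad\forall k<n.\tag{2.9}$$
After making that choice, we fix a number $\theta_n$ with
$$p(v_n)-2<\theta_n<p(v_n)-1,\qquad\langle v_n,v_k^*\rangle<\theta_n,\quad\forall k<n.$$
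We then use linear independence and the Hahn–Banach theorem to choose $v_n^*$ so that, for $q\le n$,
$$\langle v_q,v_n^*\rangle=\begin{cases}p(v_q)&\text{if }c(v_q)=c(v_n),\\ p(v_q)-2&\text{otherwise.}\end{cases}\tag{2.10}$$
For all indices $q,k$ reached at any stage, we shall thus have
$$\langle v_q,v_k^*\rangle\le p(v_q),\qquad\text{and}\qquad\langle v_q,v_k^*\rangle<\theta_q\ \text{ if }c(v_q)\ne c(v_k).\tag{2.11}$$

An *instruction* is either a pair $(i,U)$, with $i\in I$ and $U$ in a fixed countable base of nonempty open subsets of $E_0$, or a triple $(l,q,m)$, with $l,q$ positive integers and $m\in I$. Fix a sequence in which every instruction occurs infinitely often. Let $F_n$ be the linear span of $v_1,\dots,v_{n-1}$; it is nowhere dense in $E_0$.

Suppose that the $n$th instruction is a triple $(l,q,m)$ with
$$l,q<n,\qquad c(v_l)\ne c(v_q),\qquad c(v_l)\ne m.$$
By (2.11), we can choose $w_n\in E_0\setminus F_n$ such that $\|w_n-v_q\|<1/n$ and $\langle w_n,v_k^*\rangle<\theta_q$ for all $k<n$ with $c(v_k)=c(v_l)$. For $t=t_n\in(0,1)$ put
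$$v_n=(1-t)v_l+tw_n,\qquad c(v_n)=m,\qquad p(v_n)=1+(1-t)p(v_l)+t\theta_q.\tag{2.12}$$
If $c(v_k)=c(v_l)$, then (2.9) holds for every $t$. For the other $k<n$ we have $\langle v_l,v_k^*\rangle<p(v_l)$, so (2.9) holds for small $t$. We take $t$ so small that, in addition,
$$\|v_n-v_l\|\le2^{-n},\qquad|p(v_n)-p(v_l)-1|\le2^{-n}.\tag{2.13}$$
We call $v_n$ a *child* of $v_l$.

In all other cases we call $v_n$ a *root*. If the instruction is $(i,U)$, take $v_n\in U\setminus F_n$ and give it color $i$. Otherwise take any point of $E_0\setminus F_n$, with any color. Choose $p(v_n)$ so large that (2.9) holds and $p(v_n)\ge n(1+\|v_n\|)+1$.

This completes the recursion; let $V=\{v_1,v_2,\dots\}$. Property (i) is clear. For (ii), take $x^*=v_n^*$, where $c(v_n)=i$ and $Z\subset\{v_1,\dots,v_n\}$, and use (2.9) and (2.10).

To prove (iii), suppose that $\ell=p_m$ at two points $v_l,v_q$ of different colors. We may assume that $c(v_l)\ne m$, so that $\ell(v_l)=p(v_l)$. For infinitely many $n$, the point $v_n$ is given by (2.12) with these $l,q,m$. For such $n$, the inequality $\ell(v_n)\le p(v_n)-1$ reduces to $\ell(w_n)\le\theta_q$. In the limit,
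$$\ell(v_q)\le\theta_q<p(v_q)-1\le p_m(v_q),$$
a contradiction.

Count each point as its own descendant. Every point of $V$ then descends from exactly one root. If $v$ descends from $v_k$ in $e\ge0$ generations, then summing (2.13) gives
$$\|v-v_k\|\le2^{-k},\qquad|p(v)-p(v_k)-e|\le2^{-k}.\tag{2.14}$$
When $v_k$ is a root, it follows that
$$\|v\|\le1+\|v_k\|,\qquad p(v)\ge k(1+\|v_k\|)+e.\tag{2.15}$$
In particular $p>0$. Also $\|v\|\le\eta p(v)$ if $k\ge1/\eta$, while the descendants of the finitely many remaining roots form a bounded set. This proves (iv).

Finally, consider a sequence as in (v). By (2.15) we may assume that all its terms descend from the same root in the same number $e$ of generations. Among the points having infinitely many terms as descendants, choose one, $u$, of the latest generation $e_0$. Since the terms are distinct, $e_0<e$. Each child of $u$ has only finitely many terms as descendants. So the terms descending from $u$ do so through children $v_k$ of $u$ with $k\to\infty$. By (2.13) and (2.14), these terms converge to $u$, and their $p$-values converge to $p(u)+e-e_0$. This proves (v), and with it Proposition 2.

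**3. Proofs of Theorems A, B and C.**

*Proof of Theorem* A. Let $\varphi=f+g$. Since $f$ and $g$ are lower semicontinuous,
$$x_j\to x,\ \ \varphi(x_j)\to\varphi(x)<+\infty\quad\text{imply}\quad f(x_j)\to f(x),\ \ g(x_j)\to g(x).\tag{3.1}$$
In particular, $f-g$ is continuous on each $D_L(\varphi)$. Let $\gamma$ be any real number greater than the right side of (1.2). By Proposition 1, $f-g$ is $\gamma$-Lipschitz on $D(\varphi)$. By (2.2) and (3.1), it is $\gamma$-Lipschitz on $\operatorname{dom}\varphi$. This proves (1.2).

For the reverse inequality, suppose that $\operatorname{dom}f=\operatorname{dom}g$ and that $\gamma=\operatorname{Lip}(f-g)$ is finite. Let $x\in D(\varphi)$. Since $2f=\varphi+(f-g)$ on the common domain,
$$2(f(x)-f(z))\le(\sigma_\varphi(x)+\gamma)\|z-x\|,\quad\forall z\in\operatorname{dom}f.$$
Hence there exists an $x^*\in\partial f(x)$, by (2.1). Then
$$g(z)-g(x)\ge\langle z-x,x^*\rangle-\gamma\|z-x\|,\quad\forall z\in E.$$
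By (2.1) applied to $g-x^*$, the set $\partial g(x)$ contains a point within distance $\gamma$ of $x^*$. So equality holds in (1.2).

*Proof of Theorem* B. Take $V,c,p$ from Proposition 2, and let $C_i$ be the convex hull of $V_i$. These sets are dense in $E_0$, and they are pairwise disjoint by linear independence. Let $f_m$ be the function whose epigraph is the closed convex hull of
$$\{(v,\alpha)\mid v\in V,\ \alpha\ge p_m(v)\}.$$
Since $p_m\ge-1$, we have $f_m\in\Gamma(E)$. For each $x\in\operatorname{dom}f_m$ there are finite convex combinations
$$x_j=\sum_vt_{jv}v\to x\quad\text{with}\quad\limsup_j\sum_vt_{jv}p_m(v)\le f_m(x).\tag{3.2}$$

We first check that $\{f_m\le\alpha\}$ is compact for each $\alpha\ge0$. Given $\eta>0$, take $R$ from (iv). The set $K=\{v\in V\mid p(v)\le R/\eta\}$ is relatively compact by (v), and $\|v\|\le2\eta p(v)$ on $V\setminus K$. If $f_m(x)\le\alpha$, then $\sum_vt_{jv}p(v)\le\alpha+2$ for large $j$. Hence $x$ lies within distance $2\eta(\alpha+2)$ of the totally bounded set $\operatorname{conv}(K\cup\{0\})$. The sublevel set is therefore totally bounded. Being closed, it is compact.

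Next let $x\in C_i$, say $x\in\operatorname{conv}Z$ with $Z\subset V_i$ finite, and take $x^*$ from (ii). If $m\ne i$, then $x^*\le p_m$ on $V$, with equality on $Z$. Hence $x^*\le f_m$ on $E$, with equality at $x$. Likewise $x^*-1\le f_i$ on $E$, with equality at $x$. Thus
$$x^*\in\bigcap_{m\in I}\partial f_m(x),\qquad f_m(x)=f_i(x)+1\quad(m\ne i).$$
Since $p_m\le p_i+1$, we also have $f_m\le f_i+1$ on $E$. This proves (b), and all of (a) except the inclusion $D(f_m)\subset D$.

To prove that inclusion, let $x^*\in\partial f_m(x)$. By (iv), there is a constant $B$ such that $p_m-x^*\ge p/2-B$ on $V$. Let $\mu$ be the infimum of $p_m-x^*$ on $V$, which is thus finite, and put
$$\rho=p_m-x^*-\mu\ge0,\qquad Z=\{v\in V\mid\rho(v)=0\}.$$
Both $p(v)$ and $\|v\|$ are bounded by a constant multiple of $1+\rho(v)$.

We claim that every sequence in $V$ along which $\rho\to0$ has a subsequence converging to a point of $Z$. This is clear if it has a constant subsequence. Otherwise (v) provides a subsequence $y_j\to u\in V$ of distinct points for which
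$$\begin{aligned}0\le\rho(u)&\le p(u)-\langle u,x^*\rangle-\mu\\&\le\lim_j\big(p(y_j)-1-\langle y_j,x^*\rangle-\mu\big)\le\lim_j\rho(y_j)=0.\end{aligned}\tag{3.3}$$
So $u\in Z$, which proves the claim. In particular $Z$ is nonempty.

Since equality holds throughout (3.3), we also see that $c(u)\ne m$, whereas $c(y_j)=m$ for all large $j$. But by (iii), all points of $Z$ have the same color, say $i$. Therefore $Z$ contains no infinite sequence of distinct points. It is a finite subset of $V_i$.

Let $\varepsilon>0$. By the claim, $\rho$ is bounded away from zero on the set of $v\in V$ with $\operatorname{dist}(v,Z)>\varepsilon$. In view of the bound on $\|v\|$, there is consequently a constant $B_\varepsilon\ge0$ such that
$$\operatorname{dist}(v,Z)\le\varepsilon+B_\varepsilon\rho(v),\quad\forall v\in V.\tag{3.4}$$
Now $x$ minimizes $f_m-x^*$, and $f_m\le p_m$ on $V$. Hence $f_m(x)-\langle x,x^*\rangle\le\mu$, and the combinations in (3.2) satisfy $\sum_vt_{jv}\rho(v)\to0$. The distance to $\operatorname{conv}Z$ is a continuous convex function, so (3.4) gives $\operatorname{dist}(x,\operatorname{conv}Z)\le\varepsilon$. As $\varepsilon$ is arbitrary and $Z$ is finite, $x\in\operatorname{conv}Z\subset C_i$. This completes the proof.

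*Proof of Theorem* C. Observe first that if $g=f+\alpha$ on $D$, then $g=f+\alpha$ on $E$. Indeed, (2.2) for $f$ and the lower semicontinuity of $g$ give $g\le f+\alpha$, and the opposite inequality follows by symmetry.

Clearly (a) implies (b), and (b) implies (a) by Theorem A and this observation. Also (a) implies (d), since a selection of least norm is tame.

Suppose that $s$ is as in (d) and that $x_j\to x$ in $D_L(f)$. Then
$$g(x_j)\le g(x)+\langle x_j-x,s(x_j)\rangle.\tag{3.5}$$
By (1.3) and lower semicontinuity, $g(x_j)\to g(x)$. Thus (d) implies (c). Finally, (c) implies (a) by Proposition 1, with $\varphi=f$ and $\gamma=0$, and the observation above.

Let $E$ be finite-dimensional. By (2.2), $\operatorname{dom}f$ and $\operatorname{dom}g$ have the same closure, hence the same nonempty relative interior. Then $\partial(f+g)=\partial f+\partial g$ by [11, Theorem 23.8], so (b) holds. If $E$ is infinite-dimensional, Theorem B supplies a pair for which (a) fails.

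We record two consequences. The first shows that the phenomenon of Theorem B can be seen in smooth, everywhere finite functions.

COROLLARY 1. *On every infinite-dimensional Hilbert space $H$ there are convex functions $F,G:H\to\mathbb R$ with $1$-Lipschitz gradients such that $F-G$ is not constant and, for each $x\in H$, the functions $F-\langle x,\cdot\rangle$ and $G-\langle x,\cdot\rangle$ either have a common minimizer or both have none.*

*Proof.* Let $f,g$ be two of the functions in Theorem B, and let $F,G$ be the conjugates of $f+\frac12\|\cdot\|^2$ and $g+\frac12\|\cdot\|^2$. As conjugates of $1$-strongly convex functions, they are finite and have $1$-Lipschitz gradients. The two sets of minimizers are $x+\partial f(x)$ and $x+\partial g(x)$. If $F-G$ were constant, taking conjugates would give $g=f+\text{const}$.

The second consequence is that Rockafellar's integration formula [9] needs only one tame selection. In particular, a selection of least norm suffices in every Banach space, whether or not $f$ is bounded below.

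COROLLARY 2. *Let $f\in\Gamma(E)$, let $s$ be a tame selection of $\partial f$, and let $x_0\in D(f)$. Then, for every $x\in D(f)$,*
$$f(x)-f(x_0)=\sup\Big\{\sum_{i=0}^n\langle x_{i+1}-x_i,s(x_i)\rangle\ \Big|\ n\ge0,\ x_1,\dots,x_n\in D(f),\ x_{n+1}=x\Big\}.$$

*Proof.* For $x\in E$, denote the right side by $g(x)$. The function $g$ is a supremum of continuous affine functions, and $g\le f-f(x_0)$. Hence $g\in\Gamma(E)$, $g$ is finite on $D(f)$, and $g(x_0)=0$. Extending a chain by one point shows that $s(x)\in\partial g(x)$ for $x\in D(f)$. By (3.5), $g$ is continuous on each $D_L(f)$. Proposition 1, with $\varphi=f$ and $\gamma=0$, shows that $f-g$ is constant on $D(f)$.

REMARK. Proposition 1 contains the uniqueness theorem of [10], and its proof makes no use of the bidual. If $\partial f\subset\partial g$, then $D_L(f)\subset D_L(g)$, so the proposition gives $g=f+\alpha$ on $D(f)$. Then $g\le f+\alpha$ by (2.2), and $g\ge f+\alpha$ because $f$ is the supremum of its supporting affine functions [4]. Completeness cannot be omitted from Theorem A. Wachsmuth [15] gives a finite lower semicontinuous convex function $f$ on an incomplete normed space with $D(f)=\emptyset$, and one may take $g=0$.
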